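# What Temperature Does in Flow Language Models: Calibration, Freezing and Context Erasure

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal-conditioned bridge (MCB) sampling gives Flow Language Models (FLMs) a temperature $\tau$, applied to the clean endpoint drawn at every reverse step. We study which distribution this produces when the denoiser is exact, and find two phase transitions. At a single position and for $\tau>1/2$, the worst-case KL divergence from the intended tempered law, over all vocabularies and distributions, is exactly $\log(2\tau-1)+\frac1{2\tau-1}-1$. At $\tau=1/2$ the control freezes: every colder rule, greedy decoding included, stays within $\tilde O(\sqrt h)$ nats of temperature $1/2$, where $h$ is the min-entropy. For sequences there is a second transition at $\tau=1$. Consider a source with the same marginal at every position, in which context changes token log-probabilities by at most $ch$. On all sufficiently fine grids, the cooled sampler's output of length $L$ is within $O(Le^{-ch})$ of an i.i.d. sequence. This holds for every $\tau\le1/2$, for most $\tau\in(1/2,1)$, and for every $\tau<1$ under Zipf's law. In this regime cooling removes the dependence between tokens, and more steps do not restore it.

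## 1 Introduction

Flow Language Models generate text by denoising Gaussian perturbations of one-hot sequences [2]. Their denoiser returns a posterior token marginal $m_\ell$ at each position. Azangulov and Zhang [1] proposed drawing a clean endpoint from these marginals at each step and following the exact bridge towards it. One attraction of their MCB sampler is that the endpoint can be drawn from
$$m_\ell^{[\beta]}(v)\propto m_\ell(v)^\beta,\qquad \beta=1/\tau,$$
possibly after nucleus truncation [9]. Their best generative perplexities use $\tau<1$, whereas their theory concerns $\tau=1$.

An autoregressive model applies temperature once per token, after seeing the context. MCB applies it at every step, and each draw feeds back into the next. Experiments suggest that this difference matters. In [4], going from $\tau=1$ to greedy decoding raises the accuracy of a masked diffusion model from 8.8% to 28.3%, while a one-hot flow goes from 3.3% to 3.6%. In [3], the accuracy of a spherical flow is essentially constant for $\tau\le0.4$. What does a tempered FLM actually sample?

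We study this question for MCB with exact marginals, so the effects we find come from the decoding rule itself. The results are as follows.

1. **Calibration.** For $\tau>1/2$, we find the exact worst-case error at one position. It is bounded independently of the vocabulary, and its KL value diverges as $\tau\downarrow1/2$ (Theorem 1).
2. **Freezing.** For every token distribution, all rules with $\tau\le1/2$ behave like $\tau=1/2$ to leading order in the entropy (Theorem 2).
3. **Context erasure.** For a broad class of dependent sources, cooling makes the output nearly i.i.d. Under Zipf's law, this persists for two corrections that are exact at a single position (Theorem 3).
4. **An exact limit.** When each word is split into many equivalent tokens, cooled MCB draws independent words from the unigram law at temperature $\max(\tau,1/2)$. At one position, nucleus truncation has no effect in this limit (Theorem 5).

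## 2 Related Work

**Sampling theory for FLMs.** The analysis in [1] identifies the factorization error of MCB and compares it with DDPM on path space. Chen and Wang [6] bound the number of steps of Gaussian diffusion by the dual total correlation. Both concern the untempered target. We use the filtered-drift description of MCB from [1].

**Temperature in diffusion language models.** Oba, Furuta and Okazaki [3] observe that tempering a posterior also tempers the bridge likelihood. They construct consistent versions position by position and note that these do not temper the joint law. Gourevitch et al. [7] apply decoding controls to the leave-one-out predictor in uniform diffusion, and Amin, Yin and Khanna [8] study temperature under parallel discrete sampling. Closest to Theorem 3, the authors of [5] report that cooling makes positions settle earlier without much improving their coordination, and illustrate this with a toy example. To our knowledge, the results below are the first general quantitative description of the output law of tempered MCB.

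**Competing Brownian particles.** The untempered dynamics is stochastic localization [10]. Without drift, the token weights form a random energy model [11], whose condensation also governs collapse in diffusion models [12]. Giving a unit drift to the leading particle was studied by McKean and Shepp [13]. The Itô correction in our log-sum-exp potential is the excess growth rate of stochastic portfolio theory [14].

## 3 Background

For a positive vector $m$, let $m^{[b]}$ be the probability vector proportional to $(m_v^b)_v$. Throughout,
$$\beta=1/\tau,\qquad\lambda=\min(\beta,2),$$
and $|\cdot|$ is the Euclidean norm. All data laws have full support.

### 3.1 Flow Language Models

Let $\nu$ be a law on $[V]^L$. An Ornstein–Uhlenbeck observation $c_uX+\sigma_uZ$ of the one-hot sequence $X$, multiplied by $c_u/\sigma_u^2$, becomes $Y_t=tX+B_t$. Here $B$ is a Brownian motion and $t=c_u^2/\sigma_u^2$ is the signal-to-noise ratio. The exact marginals are then
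$$m_\ell(v;y)\propto\chi_\ell(v;y)\,e^{y_{\ell,v}},$$
where the *cavity law* $\chi_\ell(\cdot\,;y)$ is the $\ell$-th marginal of the law proportional to $\nu(x)\exp\big(\sum_{j\ne\ell}y_{j,x_j}\big)$.

### 3.2 Marginal-conditioned bridges and decoding rules

Fix a grid $0=t_0<\dots<t_K$ with steps $\gamma_k=t_{k+1}-t_k$. Start from pure noise, which corresponds to $Y_0=0$. At each $t_k$, MCB draws $W_{k,\ell}\sim F_{k,\ell}=\Phi(m_\ell(\cdot\,;Y_{t_k}))$ independently over $\ell$. For $k<K$ it sets
$$Y_{t_{k+1},\ell}=Y_{t_k,\ell}+\gamma_ke_{W_{k,\ell}}+\mathcal N(0,\gamma_kI).\tag{1}$$
The output is $W_K$. This is the algorithm of [1] in the present coordinates.

*Pure temperature* is the rule $\Phi(m)=m^{[\beta]}$. More generally, a *rule of temperature $\tau$* conditions $m^{[\beta]}$ on some number of its most likely tokens. This number may depend on $m$, provided $\Phi$ is measurable and continuous almost everywhere. Nucleus and top-$k$ truncation are examples. Greedy decoding is a rule of every temperature.

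### 3.3 The many-step limit at one position

For $L=1$ and data law $\rho$, consider
$$dz_t=\Phi(\operatorname{softmax}z_t)\,dt+dB_t,\qquad z_0=\log\rho.\tag{2}$$
The drift is bounded, so there is a unique weak solution. Appendix A.2 shows that $\operatorname{softmax}z_t$ converges to a vertex $e_W$. It also shows that the law $q$ of $W$ is the limit of the MCB output law as $\max_k\gamma_k\to0$ and $t_K\to\infty$. We write
$$\pi=\rho^{[\beta]},\qquad h=-\log\max_v\rho_v$$
for the intended law and the min-entropy.

## 4 Main Results

### 4.1 One position

**Theorem 1 (Sharp calibration).** *Use pure temperature $\tau$, and put $a=2\tau-1$.*

*(i) If $\tau>1/2$, then for every $\rho$ and every set $A$ of tokens, $q(A)$ lies between $\pi(A)^a$ and $1-(1-\pi(A))^a$.*

*(ii) If $\tau>1/2$, then*
$$\sup_{V,\rho}\mathsf{KL}(q\,\|\,\pi)=\log a+\frac1a-1,\qquad \sup_{V,\rho}\mathsf{TV}(q,\pi)=\max_{0\le u\le1}|u^a-u|.$$

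*(iii) If $\tau\le1/2$, then $\sup_{V,\rho}\mathsf{TV}(q,\pi)=1$.*

*Proof.* See Appendix B.1. ∎

At the temperatures $0.9$ and $0.7$ used in [1], the worst-case divergences are $0.027$ and $0.584$ nats. Below $1/2$, the reference law stops depending on $\tau$.

**Theorem 2 (Freezing at one half).** *Let $\omega=\sqrt{(h+2)\log(h+2)}$. There are absolute constants $c,C>0$ such that the following holds for every $\rho$ and every rule of temperature $\tau\le1/2$, including greedy decoding. For all $D\ge C\omega$,*
$$\rho^{[2]}(A)\le e^{-D}\quad\Longrightarrow\quad q(A)\le C\exp\Big(-\frac{cD^2}{h+D}\Big).\tag{3}$$
*Consequently, with $H$ the Shannon entropy,*
$$\mathsf{KL}(q\,\|\,\rho^{[2]})\le C\omega,\qquad H(q)\ge H(\rho^{[b]})-\frac{Cb\,\omega}{b-2}\quad\text{for all }b>2.$$

*Proof.* See Appendix B.2. ∎

The value $1/2$ comes from comparing two speeds. The bridge raises a token's logit at speed at most $1$. Noise alone raises the soft maximum $\beta^{-1}\log\sum_ve^{\beta z_v}$ of many comparable tokens at speed $\beta/2$. When $\beta>2$, an early favourite cannot outrun the rest of the vocabulary.

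### 4.2 Sequences

**Assumption 1 (Bounded dependence).** Every position has marginal $\rho$ under $\nu$, and for all $\ell$, $v$ and $x_{-\ell}$,
$$e^{-R}\le\nu(x_\ell=v\mid x_{-\ell})/\rho_v\le e^R.$$

No mixing or Markov property is required. We allow $R$ proportional to $h$, so $\nu$ can be almost singular with respect to $\rho^{\otimes L}$.

Let $S_v=-\log\pi_v$ and $\kappa=(1-\tau)^2/10$. Call $\tau<1$ *$\eta$-regular* for $\rho$ if either $\tau\le1/2$, or there is $s\ge0$ with
$$\pi\{v:S_v\notin[s,s+\kappa h]\}\le e^{-\eta h}.\tag{4}$$

We also treat the MCB analogues of the two training-free corrections in [3]. *Cavity tempering* tempers only $\chi_\ell$. *Path tempering* uses pure temperature and multiplies the noise variance in (1) by $\tau$; for this sampler we rescale $Y$ and $t$ by $\beta$. All three samplers then follow (1) with
$$F_\ell(v)\propto\chi_\ell(v;bY)^\beta e^{\alpha Y_{\ell,v}},\tag{5}$$
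where $(\alpha,b)$ is $(\beta,1)$ for pure temperature, $(1,1)$ for cavity tempering and $(1,\tau)$ for path tempering. Both corrections sample $\pi$ exactly when $L=1$.

**Theorem 3 (Cooling erases context).** *Fix $\tau,\eta\in(0,1)$. There are $c,C>0$, depending only on $\tau$ and $\eta$, with the following property. Let Assumption 1 hold with $R\le ch$. Take any grid with $t_K\ge Ch$ and with $\gamma_k\le c$ whenever $t_k\le Ch$. Let $\hat\nu$ be the output law.*

*(i) For pure temperature, if $\tau$ is $\eta$-regular for $\rho$, then*
$$\mathsf{TV}(\hat\nu,\hat q^{\otimes L})\le CLe^{-ch},$$
*where $\hat q$ is the one-position output law for $\rho$ on the same grid.*

*(ii) For cavity or path tempering, if $\pi\{v:S_v>(1-\eta)h\}\le e^{-\eta h}$, then $\mathsf{TV}(\hat\nu,\pi^{\otimes L})\le CLe^{-ch}$.*

*Proof.* See Appendix B.3. ∎

The bound does not involve $V$ and holds for arbitrarily many steps. At $\tau=1$, in contrast, refining and extending the grid recovers $\nu$.

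The proof separates two times. A position *commits* when one token dominates its tempered marginal. It becomes *visible* when that token carries appreciable untempered weight, and only then can it affect the other positions. At $\tau=1$ these events coincide. For $\tau<1$ there is a time at which every position has committed and none is visible. By the time context arrives, each leading token is too far ahead to be displaced.

The regularity condition excludes few temperatures.

**Proposition 4 (Most temperatures are regular).** *For every $\rho$ and $\tau_0<1$, the set of $\tau\le\tau_0$ that are not $\eta$-regular has Lebesgue measure at most $C_{\tau_0}(\eta+1/h)$. For Zipf's law $\rho_v\propto1/v$ and any $\tau<1$, the conditions in both parts of Theorem 3 hold for some $\eta=\eta(\tau)$ and all large $V$.*

*Proof.* See Appendix B.4. ∎

### 4.3 An exact limit

Let $\bar\nu$ be any full-support law on sequences of $L$ words, with common marginal $\bar\rho$. Replace each word independently by one of its $M$ equally likely tokens. The word-level output of autoregressive temperature sampling does not depend on $M$.

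**Theorem 5 (Token splitting).** *Take the many-step limit, and then let $M\to\infty$.*

*(i) For $L=1$, any $\tau>0$ and any nucleus threshold $p\in(0,1]$, the law of the output word converges to $\bar\rho^{[\lambda]}$.*

*(ii) For any $L$ and pure temperature $\tau<1$, the law of the output words converges to $(\bar\rho^{[\lambda]})^{\otimes L}$. Here any subsequential many-step limit may be used.*

*Proof.* See Appendix B.5. ∎

## 5 Examples

**Greedy decoding misses the mode.** Give one token mass $V^{-0.6}$ and spread the rest uniformly. For $\tau<0.4$, the intended law $\pi$ concentrates on this token as $V\to\infty$. Its mass under $\rho^{[2]}$ is of order $V^{-0.2}$. By (3), every rule with $\tau\le1/2$ returns it with probability $O(V^{-c})$.

**Cooling increases perplexity.** Divide the vocabulary into $k$ topics of equal size, and take the stationary Markov chain
$$P(u,v)=\frac{k-1}{V}\,\mathbf 1\{u,v\text{ share a topic}\}+\frac1{kV}.$$
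Here $\rho$ is uniform and every $\tau<1$ is regular. Since $1/k\le VP(u,v)\le k$, Assumption 1 holds with $R=3\log k$.

Fix $\tau<1$, and let $k\asymp V^\epsilon$ and $2\le L\le V^\epsilon$ for a small $\epsilon(\tau)>0$. Scored by the true chain, the data has perplexity $(1+o(1))V/k$ per transition. Autoregressive cooling does not increase this. By Theorem 3, cooled MCB is nearly i.i.d. uniform, so its perplexity is $(1+o(1))Vk$.

**Nucleus truncation keeps the tail.** Suppose the least likely word has mass $0.01$, and take $\tau=1$ and $p=0.95$. Ordinary nucleus sampling never emits this word. In the limit of Theorem 5(i), MCB emits it with probability $0.01$.

## 6 Conclusion and Limitations

At one position, MCB temperature has bounded error above $1/2$ and freezes below it. Across positions, cooling can destroy dependence even with an exact denoiser and unlimited steps. Correcting the one-position law does not prevent this.

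One control that keeps the interactions is to run untempered MCB from $Y_{0,\ell}=(\beta-1)\log\rho$. By Section 3.1, this is exactly MCB for the law proportional to $\nu(x)\prod_\ell\rho_{x_\ell}^{\beta-1}$. It sharpens only unigram preferences.

**Limitations.** The constants in Theorem 3 are not optimized, and we make no quantitative claim at the entropy of natural text. Under Zipf's law, $h$ grows only like $\log\log V$. Assumption 1 excludes hard constraints and nearly deterministic continuations. We do not prove erasure for truncated rules or deterministic solvers. The experiments in [3, 4] use learned denoisers and other samplers, so our results suggest an explanation for them but do not apply to them directly.

## A Auxiliary Results

### A.1 Drifts

Interpolate each step of (1) by a Brownian motion with drift $e_{W_{k,\ell}}$. The innovation theorem [15, Ch. 7] allows a bounded drift to be replaced by its conditional expectation given the observed path. As in [1], Bayes' rule then gives
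$$dY_\ell=f_{\ell,t}\,dt+dB_\ell,\qquad f_{\ell,t}(v)\propto F_{k,\ell}(v)\,e^{Y_{\ell,v}(t)-Y_{\ell,v}(t_k)}\quad(t_k\le t<t_{k+1}),\tag{6}$$
where $B$ is a Brownian motion in the filtration of $Y$. At one position we put $z=\log\rho+Y$. For (2), we set $F=f_t=\Phi(\operatorname{softmax}z_t)$.

By Girsanov's theorem, two such path laws with drifts $f$ and $f'$ have KL divergence $\frac12\mathbb E\int|f-f'|^2dt$. Both drifts are evaluated along the first process.

For $\sigma=\operatorname{softmax}(bY+\text{const})$, Itô's formula gives
$$d\sigma_v=b\sigma_v\big(dY_v-\langle\sigma,dY\rangle\big)+b^2\sigma_v(|\sigma|^2-\sigma_v)\,dt.\tag{7}$$
Since $f$ is a probability vector, the drift and variance rate of $d\sigma_v/\sigma_v$ are bounded in terms of $b$ alone. Hence
$$\mathbb E\,\sigma_v(t)^2\le e^{C_bt}\sigma_v(0)^2,\qquad \mathbb E\big[|\sigma_t-\sigma_s|^2\mid\mathcal F_s\big]\le C_b(t-s)\quad(0\le t-s\le1).\tag{8}$$

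Any rule of temperature $\tau$ satisfies, for $0<r\le\beta$,
$$\langle m^{[r]},\Phi(m)\rangle\ge|m^{[r]}|^2,\qquad \Phi(m)_v\le(m_v/\max m)^r.\tag{9}$$
Indeed, $\Phi(m)_v/m^{[r]}_v$ is nondecreasing along the ranking of $m$. The first inequality is then Chebyshev's association inequality. The second follows by comparison with the top token.

### A.2 A large lead persists

Fix a positive vector $\mu$ and $r\in(0,2)$. For a token $w$ at a given position, let
$$\xi_v=\frac{\mu_ve^{Y_v}}{\mu_we^{Y_w}},\qquad Q=\sum_{v\ne w}\xi_v^r.$$
We say that $w$ *leads by $D$* if $Q\le e^{-rD}$.

**Lemma 6.** *Let $\Lambda\ge1$. Suppose that, at every position and for every $w$, $Q<1$ implies $F(v)\le\Lambda\xi_v^rF(w)$ for all $v\ne w$. If at some grid time each position $\ell$ has a token $w_\ell$ leading by $D>0$, then the output equals $(w_\ell)_\ell$ except with conditional probability $C_rL(\Lambda e^{-rD})^{c_r}$. The same holds for (2), where output $w$ means $\operatorname{softmax}z_t\to e_w$.*

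*Proof.* Restart time at the given instant. Modify the sampler to use $F=e_w$ whenever $Q\ge1$, so that the hypothesis on $F$ holds everywhere. Let $\mathbb P_w$ be the law with constant drifts $e_{w_\ell}$, and put $\theta=(2-r)/4$.

Jensen's inequality, applied conditionally on $B_w$, gives
$$\mathbb E_w[Q_t^\theta\mid\mathcal F_s]\le Q_s^\theta e^{\theta r(r/2-1+\theta r/2)(t-s)}\le Q_s^\theta e^{-\theta^2r(t-s)}.$$
In particular, under $\mathbb P_w$ we have $Q_t\to0$, and $Q$ ever reaches $1$ with probability at most $e^{-\theta rD}$.

Within a step, (6) gives
$$1-f_t(w)\le\Lambda\sum_{v\ne w}\xi_v(t_k)^r\,\frac{\xi_v(t)}{\xi_v(t_k)}.$$
By the same Jensen argument, the conditional $\theta$-th moment of the right side is at most $(\Lambda Q_{t_k})^\theta e^{-\theta(1-\theta)(t-t_k)/2}$. Therefore
$$\mathbb E_w|f_t-e_w|^2\le2\,\mathbb E_w(1-f_t(w))^\theta\le2(\Lambda e^{-rD})^\theta e^{-c_rt}.$$
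For (2), this follows directly from $1-f_t(w)\le\Lambda Q_t$.

The KL divergence from $\mathbb P_w$ to the modified sampler is thus at most $C_rL(\Lambda e^{-rD})^\theta$ on every horizon. Under $\mathbb P_w$, the final draw errs at a given position with probability at most $\mathbb E_w(\Lambda Q)^\theta\le(\Lambda e^{-rD})^\theta$. The original and modified samplers agree until some $Q$ reaches $1$. Pinsker's inequality completes the proof. ∎

*Existence of $q$.* For (2), the lemma applies with $\mu=\rho$, $\Lambda=1$ and $r=\min(1,\beta)$. The drift is bounded, so from any state the current top token leads by $D$ one time unit later with probability bounded below. A lead of $D$ is therefore reached almost surely. Letting $D\to\infty$ proves convergence to a vertex.

*Convergence of MCB.* For $t>0$, $z_t$ has a density, so along (2) the drift (6) converges almost surely to $\Phi(\operatorname{softmax}z_t)$ as the mesh vanishes. Girsanov's theorem and dominated convergence give convergence of path laws in total variation on bounded intervals. Lemma 6, applied at a large time, transfers this to the outputs.

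### A.3 A leader emerges

Consider one position and a rule of temperature $\tau<1$, in either (2) or (6). Define
$$U(t)=\frac1\lambda\log\sum_ve^{\lambda z_v(t)},\qquad G=-\log\|\rho\|_\lambda,\qquad\Gamma(t)=-G+\frac{\lambda t}2.$$
Note that $U(0)=-G$ and $(1-1/\lambda)h\le G\le h$.

Write $z_v=z_v^0+N_v$, where $z^0=\log\rho+B$ and $N_v(t)=\int_0^tf_s(v)\,ds$. For any set $A$ and $r,x>0$, the maximal inequality for nonnegative martingales shows that, with probability at least $1-e^{-rx}$,
$$\frac1r\log\sum_{v\in A}e^{rz_v^0(t)}\le\log\|\rho_A\|_r+\frac{rt}2+x\quad\text{for all }t.\tag{10}$$

Fix $x\ge1$ and a horizon $T$. Call $v$ *pushed* from the time $\zeta_v$ at which $N_v$ reaches $2x$. Since $\sum_vN_v(t)=t$, at most $T/2$ tokens are pushed by time $T$. With $\sigma_t=\operatorname{softmax}(\lambda z_t)$, let $\mathcal E$ be the event that:

- (a) $\int_0^T|f_t-\Phi(\operatorname{softmax}z_t)|\,dt\le x$;
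- (b) $\big|\int_0^t\langle\sigma,dB\rangle\big|\le x$ for all $t\le T$;
- (c) $|B_v(t)-B_v(\zeta_v)|\le x$ whenever $\zeta_v\le t\le T$.

For (2), condition (a) is automatic. Enumerate the pushed tokens in order and apply the strong Markov property at each push. This shows that (b) or (c) fails with probability at most $(T+2)e^{-x^2/(2T)}$, whatever the vocabulary size.

Itô's formula gives
$$dU=\Big[\langle\sigma,f\rangle+\tfrac\lambda2(1-|\sigma|^2)\Big]dt+\langle\sigma,dB\rangle.$$
By (9) and $\lambda\le2$, the bracket is at least $\lambda/2-|f-\Phi|$. Hence on $\mathcal E$, for $s\le t\le T$,
$$U(t)-U(s)\ge\tfrac\lambda2(t-s)-3x,\qquad U(t)\ge\Gamma(t)-3x.\tag{11}$$
Also on $\mathcal E$,
$$z_v(t)\le\begin{cases}z_v^0(t)+2x,&t\le\zeta_v,\\ z_v^0(\zeta_v)+(t-\zeta_v)+3x,&t\ge\zeta_v.\end{cases}\tag{12}$$

**Lemma 7.** *Let $1\le r\le\lambda$ with $r<2$, and let $\mu=\rho$. Suppose that $T_1\ge0$, $\Delta\ge20x+4\log(T+2)$ and $(\lambda-1)(T-T_1)\ge2\Delta$. If $\mathcal E$ holds and*
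$$\frac1r\log\sum_ve^{rz_v^0(t)}\le\Gamma(t)-\Delta\quad\text{for }t\in[T_1,T],\tag{13}$$
*then at time $T$ some token $w$ leads by $\Delta/3$ and satisfies $z_w(T)\ge\Gamma(T)-4x$.*

*Proof.* Let $J$ be the set of tokens pushed by time $T_1$. For $t\ge T_1$, as long as $N_v\le4x$ for all $v\notin J$, (11) and (13) give
$$\frac1r\log\sum_{v\notin J}e^{rz_v(t)}\le U(t)-\Delta+7x.\tag{14}$$
Since $r\le\lambda$, this implies $\sigma_t(J^c)\le(T+2)^{-4}$. As $|J|\le T/2$, it follows that $\max\sigma_t\ge1/T$. By (9) and (a), every $v\notin J$ then has
$$N_v(t)\le3x+T^2(T+2)^{-4}<4x.$$
By continuity, (14) holds up to time $T$.

Two distinct tokens $u,v\in J$ share a total drift of at most $1$. By (c) and (11),
$$z_u(T)+z_v(T)\le2U(T_1)+(T-T_1)+4x\le2U(T)-2\Delta+10x.$$
So every token of $J$ other than the highest one, $w$, is at most $U(T)-\Delta+5x$. Together with (14), this gives
$$\frac1r\log\sum_{v\ne w}e^{rz_v(T)}\le U(T)-\Delta/2.$$
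Hence $z_w(T)\ge U(T)-1$, and both claims follow. ∎

## B Proofs

### B.1 Proof of Theorem 1

**Step 1: a power of the mass.** Let $\pi_t=\operatorname{softmax}(\beta z_t)$ and $P=\pi_t(A)$. Put $I=\sum_{v\in A}\pi_t(v)^2$ and $I'=\sum_{v\notin A}\pi_t(v)^2$. By (7), $P$ has drift $\beta^2(\tau-1)[(1-P)I-PI']$ and variance rate $\beta^2[(1-P)^2I+P^2I']$. For $r>0$, the drift of $P^r$ is therefore
$$r\beta^2\Big\{\frac{r-a}2P^rI'+P^{r-2}(1-P)I\Big[(\tau-1)P+\frac{r-1}2(1-P)\Big]\Big\}.\tag{15}$$
At $r=a$ this equals $a\beta^2(\tau-1)P^{a-2}(1-P)I$. So $P^a$ is a bounded supermartingale for $1/2<\tau\le1$ and a bounded submartingale for $\tau\ge1$. Its limit is $\mathbf 1\{W\in A\}$. Applying this to $A$ and $A^c$ proves (i).

**Step 2: upper bounds.** Let $g(u)=u^a$ if $a\le1$, and $g(u)=1-(1-u)^a$ otherwise. Then $g$ is concave and $q(A)\le g(\pi(A))$, which gives the total variation bound. For $y\ge0$,
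$$\sum_v(q_v-y\pi_v)_+\le\max_u\,[g(u)-yu]=\int_0^1(g'(u)-y)_+\,du.$$
The ratio $q/\pi$ under $\pi$ and the function $g'$ under Lebesgue measure both have mean one. The display shows that the first is smaller in convex order. Hence
$$\mathsf{KL}(q\,\|\,\pi)\le\int_0^1g'\log g'=\log a+1/a-1.$$

**Step 3: sharpness.** Every positive $\pi$ arises from some $\rho$. Fix $n=|A^c|$ and $\pi(A)=u\in(0,1)$, and let $\max_{v\in A}\pi_v\to0$. Take $r=a$ if $\tau>1/2$, and any $r\in(0,1)$ otherwise.

The first term in (15) is zero in the former case and nonnegative in the latter. Since $I\le P^2$, the second term is $O(I^{\min(1,r/2)})$. By (8), it tends to zero in mean, uniformly on any fixed interval $[0,T]$. Thus $\mathbb EP_t^r\ge u^r-o(1)$ there, with equality up to $o(1)$ when $r=a$.

Itô's formula for $(P^r)^2$ bounds the expected quadratic variation of $P^r$ on $[0,T]$ by $1+o(1)$. Since $I'\ge(1-P)^2/n$, some $t\le T$ satisfies
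$$\mathbb E\big[P_t^{2r}(1-P_t)^2\big]\le C_{r,\tau}\,n/T.$$
For large $T$, $P_t$ is therefore close to $\{0,1\}$ with high probability.

If $\tau>1/2$, the Markov property at $t$ and (i) give $q(A)\to u^a$. This proves sharpness in total variation.

For KL, take $k$ classes of tokens, each with $\pi$-mass $1/k$ spread uniformly. Choose their sizes successively, each sufficiently large in terms of the previous ones. The preceding limit, applied to the unions of the last classes, makes the output masses of the classes arbitrarily close to $(j/k)^a-((j-1)/k)^a$, $1\le j\le k$. Data processing and Fatou's lemma as $k\to\infty$ prove (ii).

If $\tau\le1/2$, take $n=1$. For a singleton and $r=\tau$, (15) equals $\frac12\beta^2\tau(1-\tau)P^\tau(I'-1+P^2)\le0$. So from any state, a token $v$ wins with probability at most $\pi_t(v)^\tau$. The Markov property now gives $\liminf q(A)\ge u^r$. Letting $r\downarrow0$ and then $u\downarrow0$ proves (iii). ∎

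### B.2 Proof of Theorem 2

Here $\Gamma(t)=t-G$. After renaming $D$, suppose that $\rho^{[2]}(A)\le e^{-2D}$ with $D\ge C_0\omega$. Then $\log\|\rho_A\|_2\le-G-D$. Set
$$x=D/80,\qquad\Delta=D/2,\qquad T_1=2G+2D,\qquad T=T_1+D.$$
For a large absolute $C_0$, the numerical conditions of Lemma 7 hold.

Work on $\mathcal E$ and on two instances of (10): the full vocabulary with $r=1$, and $A$ with $r=2$. The first gives (13) with $r=1$, because $t/2+x\le\Gamma(t)-D+x$ for $t\ge T_1$. So some $w$ leads by $D/6$ at time $T$, with $z_w(T)\ge\Gamma(T)-4x$.

The second instance and (12) give $z_v(T)\le\Gamma(T)-D+4x$ for all $v\in A$. Hence $w\notin A$. By Lemma 6,
$$q(A)\le(T+2)e^{-x^2/(2T)}+2e^{-x}+Ce^{-cD}.$$
Since $T\le3(h+D)$ and $D\ge C_0\omega$, the factor $T+2$ can be absorbed into the exponent. This proves (3).

The set $\{v:q_v\ge e^D\rho_v^{[2]}\}$ has $\rho^{[2]}$-mass at most $e^{-D}$. Integrating (3) over $D$ gives the KL bound.

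Finally, for any law $q'$, the quantity
$$b\,\mathsf{KL}(q'\|\rho^{[2]})-2\,\mathsf{KL}(q'\|\rho^{[b]})+(b-2)H(q')$$
does not depend on $q'$. Comparing $q'=q$ with $q'=\rho^{[b]}$ gives the entropy bound. ∎

### B.3 Proof of Theorem 3

Constants depend only on $\tau$ and $\eta$. We may assume that $h$ is large, since otherwise the bound is trivial.

Put $\mu=\rho^{[\beta/\alpha]}$ and $g_\ell(v)=\chi_\ell(v;bY)/\rho_v$. The cavity law is an average of single-site conditionals of $\nu$, so $g_\ell(v)\in[e^{-R},e^R]$. Equation (5) becomes
$$F_\ell(v)\propto g_\ell(v)^\beta\,(\mu_ve^{Y_{\ell,v}})^\alpha.$$

**Claim.** *There are $c_1\in(0,1)$, $r\in[1,2)$ with $r\le\alpha$, and a deterministic grid time $T\le Ch$ such that, with probability at least $1-Ce^{-c_1h}$, the one-position sampler is both*

- *committed: some token leads by $c_1h$ at time $T$;*
- *hidden: $\rho_ve^{bY_v(t)-b^2t/2}\le e^{-c_1h}$ for all $v$ and all $t\le T$.*

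Steps 1–4 prove the claim, and Steps 5–7 deduce the theorem.

**Step 1: the grid.** For pure temperature, use Appendix A.3 with $x=\epsilon h$. The constant $\epsilon$ is chosen small relative to those in Steps 2 and 3, which do not depend on it.

The vectors $f_t$ and $\operatorname{softmax}(\beta z_t)$ agree at grid times. By (8), step $k$ contributes to the integral in (a) a variable in $[0,2\gamma_k]$ with conditional mean at most $C\gamma_k^{3/2}$. If the mesh is a sufficiently small constant, these means sum to at most $x/2$. Azuma's inequality then gives $\mathbb P(\mathcal E)\ge1-Ce^{-ch}$.

In Steps 2 and 3 we work on $\mathcal E$ and on the required instances of (10). In particular, $z_v^0(t)\le\Gamma(t)+x$ for all $v$ and $t$.

**Step 2: pure temperature $\tau\le1/2$.** Take $r=3/2$ and $T_1=3G/2$, and let $T$ be the first grid time after $7G/4$. Hölder's inequality gives $\|\rho\|_{3/2}\le e^{-2G/3}$. For $t\ge T_1$, the right side of (10) is therefore at most $\Gamma(t)-G/24+x$. Lemma 7 with $\Delta=G/48$ gives commitment.

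By (12), $z_v(t)\le\Gamma(t)+4x$. Hence $z_v(t)-t/2\le-G/8+4x+1$ for $t\le T$. Since $G\ge h/2$, the position is hidden.

**Step 3: pure temperature $1/2<\tau<1$.** Let $s$ be as in (4), and call $v$ *typical* if $S_v\in[s,s+\kappa h]$. From $\sum_v\pi_ve^{(1-\tau)S_v}=e^G$ we get
$$(1-\tau)s\le G+1.\tag{16}$$
In particular $s\le Ch$. Set
$$T_0=2\tau^2(s-\kappa h),\qquad T_1=2\tau^2(s+2\kappa h),$$
and let $T$ be the first grid time after $T_1+\kappa h$. Consider the martingales
$$M_v(t)=\pi_ve^{\beta B_v(t)-\beta^2t/2}=e^{\beta(z_v^0(t)-\Gamma(t))}.$$
By (4), their sum over atypical tokens stays below $e^{-\eta h/2}$ with probability at least $1-e^{-\eta h/2}$.

Choose a constant $\theta\in(0,1)$ with $\theta(s+2\kappa h)\le\kappa h/2$. Summing over typical tokens,
$$\mathbb E\sum_vM_v(T_0)^{1+\theta}\le e^{-\theta s+\theta(1+\theta)(s-\kappa h)}\le e^{-\theta\kappa h/2}\qquad(\text{if }T_0>0),$$
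$$\mathbb E\Big(\sum_vM_v(T_1)\Big)^{1-\theta}\le e^{\theta(s+\kappa h)-\theta(1-\theta)(s+2\kappa h)}\le e^{-\theta\kappa h/2}.$$
Apply the submartingale maximal inequality before $T_0$ and the supermartingale one after $T_1$. For some $c_0>0$, with probability at least $1-Ce^{-ch}$,
$$\max_vM_v(t)\le e^{-c_0h}\quad(0\le t<T_0),\qquad\sum_vM_v(t)\le e^{-c_0h}\quad(t\ge T_1).\tag{17}$$
The second bound gives (13) with $r=\beta$ and $\Delta=h\min\{c_0/\beta,(\beta-1)\kappa/2\}$. Lemma 7 gives commitment.

No token is pushed before $T_0$. Indeed, before both $T_0$ and the first push, (11), (12) and (17) give
$$\sigma_t(v)\le M_v(t)e^{5\beta x}\le e^{-c_0h/2}.$$
Here $\Phi=\sigma_t$, so (a) yields $N_v\le x+Te^{-c_0h/2}<2x$.

Using (12) and $1-\beta/2\le1/2$, we obtain for $t\le T$
$$z_v(t)-\frac t2\le-G+\frac{(\beta-1)T}2+\frac{T-T_0}2+4x.$$
We have $T\le2\tau^2s+5\kappa h+1$ and $T-T_0\le7\kappa h+1$. By (16) and $G\ge(1-\tau)h$, the right side is at most
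$$-(1-\tau)G+6\kappa h+4x+2\le-4\kappa h+4x+2.$$
So the position is hidden.

**Step 4: cavity and path tempering.** At one position the sampler is exact MCB for $\pi$. Thus $Y_t=te_X+B'_t$ in law, with $X\sim\pi$ and $B'$ an independent Brownian motion. Take $r=1$ and $x=\eta h/8$, and let $T$ be the first grid time after $(2-\eta)h$. With probability at least $1-Ce^{-ch}$,
$$S_X\le(1-\eta)h,\qquad\sup_{t\le T}|B'_X(t)|\le x,\qquad\sum_v\pi_ve^{B'_v(T)}\le e^{T/2+x}.$$
Then $X$ leads by $T/2-(1-\eta)h-2x\ge\eta h/4$. Since $b-b^2/2\le1/2$, we also have
$$\log\rho_X+bY_X(t)-b^2t/2\le-h+T/2+x\le-\eta h/4.$$
For the other tokens, use the submartingale $\sum_v\big(\rho_ve^{bB'_v-b^2t/2}\big)^{1+\theta}$ with $\theta=\eta/8$. Its mean at $T$ is at most $e^{-\theta h+\theta(1+\theta)T/2}\le e^{-\theta\eta h/4}$. The maximal inequality completes the proof of the claim.

**Step 5: a hidden position has little influence.** For a fixed probability vector $\varphi\le e^R\rho$, let
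$$Z_t=\sum_v\varphi_ve^{bY_v(t)-b^2t/2}$$
along the one-position sampler. Stop when the position ceases to be hidden. Until then each summand is at most $\delta=e^{R-c_1h}$, so $Z$ has drift in $[0,\delta]$ and variance rate at most $\delta Z$. The stopped process therefore satisfies $\mathbb E|Z_t-1|\le\delta T+\sqrt{\delta T(1+\delta T)}$. It follows that, for $t\le T$,
$$\mathbb E\min(1,|Z_t-1|)\le\varepsilon_*:=Ce^{-c_1h}+3\sqrt{\delta T}.\tag{18}$$

**Step 6: comparison with independent positions.** Let $\mathbb P^0$ be the path law of $L$ independent one-position samplers on $[0,T]$. Let $\mathbb P$ be the path law of the sampler for $\nu$.

Fix $\ell$, $v$ and $t\le T$. Starting from $\nu$, introduce the tilts $e^{bY_{j,x_j}(t)}$, $j\ne\ell$, one at a time. The tilt at $j$ multiplies the probability of $\{x_\ell=v\}$ by $Z_{j,v}/Z_j$. Both terms have the form in Step 5. For $Z_j$, the vector $\varphi$ is the current marginal of $x_j$. For $Z_{j,v}$, it is the current law of $x_j$ given $x_\ell=v$.

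Earlier tilts do not change the single-site conditional at $j$, so both vectors are at most $e^R\rho$. Under $\mathbb P^0$ they are independent of $Y_j$, so (18) applies. Moreover, $|\log(Z_{j,v}/Z_j)|\le2R$, because every intermediate probability of $\{x_\ell=v\}$ lies in $[e^{-R}\rho_v,e^R\rho_v]$. Summing over $j$ gives
$$\mathbb E^0|\log g_\ell(v)|\le CL(1+R)\varepsilon_*.$$

By (6), the two drifts satisfy $f_{\ell,t}(v)\propto f^0_{\ell,t}(v)\,g_\ell(v)^\beta$, with $g_\ell$ evaluated at the last grid time. Hence
$$|f_{\ell,t}-f^0_{\ell,t}|^2\le\|f_{\ell,t}-f^0_{\ell,t}\|_1\le2\beta e^{\beta R}\sum_vf^0_{\ell,t}(v)\,|\log g_\ell(v)|.$$
Under $\mathbb P^0$, the drift $f^0_\ell$ depends only on position $\ell$, while $g_\ell$ depends only on the other positions. They are therefore independent, and no union bound over the vocabulary is needed. Girsanov's theorem gives
$$\mathsf{KL}(\mathbb P^0\,\|\,\mathbb P)\le CL^2T(1+R)e^{\beta R}\varepsilon_*\le CL^2e^{-2ch},$$
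provided $R\le ch$ and $c$ is small enough.

**Step 7: the remaining steps.** By Pinsker's inequality, the two laws of $Y_T$ are within $CLe^{-ch}$ in total variation. Under either law, all positions are therefore committed except with probability $CLe^{-ch}$.

Lemma 6 applies to both samplers with $\Lambda=e^{2\beta R}$. For small $c$, each sampler outputs its leaders at time $T$ except with probability $CLe^{-ch}$. These leaders are the same function of $Y_T$ for both samplers. This proves (i) and (ii). ∎

### B.4 Proof of Proposition 4

Assume $\tau_0>1/2$. Let $\phi(b)=\log\sum_v\rho_v^b$, $\beta_0=1/\tau_0$, $b_0=(1+\beta_0)/2$ and $\kappa_0=(1-\tau_0)^2/10$. By convexity,
$$0\le-\phi'(b)\le\frac{b_0h}{b_0-1}\quad\text{for }b\ge b_0.$$
Put $\delta=8(\eta+1/h)/\kappa_0$. We may assume $\delta\le\beta_0-b_0$, since otherwise the claim is trivial.

By Chernoff's bound and convexity, outside a set of $\pi$-mass $2e^{-\delta\kappa_0h/8}\le e^{-\eta h}$,
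$$\phi'(\beta-\delta)-\kappa_0h/8\le\log\rho_v\le\phi'(\beta+\delta)+\kappa_0h/8.$$
Since $S_v=\phi(\beta)-\beta\log\rho_v$, condition (4) holds for $\beta\in[\beta_0,2)$ unless $\phi'(\beta+\delta)-\phi'(\beta-\delta)>\kappa_0h/4$. The integral of this difference over $\beta$ is at most $2\delta b_0h/(b_0-1)$. Markov's inequality proves the first claim.

For Zipf's law, $h\to\infty$ as $V\to\infty$. Summing the tail of $v^{-\beta}$ gives $\pi\{S_v>y\}\le C_\tau e^{-(1-\tau)y}$. Both conditions follow, with $s=0$. ∎

### B.5 Proof of Theorem 5

**Step 1: rare sets stay rare.** Suppose $\tau>1/2$, and use the notation of Appendix B.1. Nucleus truncation has $\Phi\le\pi_t/p$. By (7) and (9), it adds at most $\beta I/p$ to the drift of $P$.

Fix $0<r<\min(a,1)$. By (15), the drift of $P^r$ remains nonpositive while $P\le P_*$, for some $P_*=P_*(\tau,p)>0$. Optional stopping gives
$$q(A)\le(\pi(A)/P_*)^r.\tag{19}$$

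**Step 2: an initial phase without drift.** Shift all logits by a constant, so that the tokens of word $i$ start at $\log\bar\rho_i$. Let $T=\epsilon\log M$. By (8), $\mathbb E|f_t|^2\le Ce^{Ct}/M$. For small $\epsilon<1/4$, Girsanov's theorem shows that the law of $z_T$ is within $o(1)$ in total variation of that of $z=z_0+B_T$.

Let $\psi_u(z)$ be the probability that token $u$ wins from state $z$. It is equivariant under permutations of the tokens, since ties form a Lebesgue-null set. Up to $o(1)$, the probability of word $i$ is
$$\bar q_i=\mathbb E\sum_{u\in i}\psi_u(z).$$

**Step 3: the location of the winner.** Fix $\delta>0$ and let $A=\{u:|z_u/T-\lambda|>\delta\}$. Gaussian tilting gives
$$\mathbb E\sum_{u\in A}e^{\lambda z_u}\le CMe^{\lambda^2T/2-\delta^2T/3}.$$
Since $e^{\lambda^2T}/M\to0$, Chebyshev's inequality gives $\sum_ue^{\lambda z_u}\ge cMe^{\lambda^2T/2}$ with probability tending to one. So, with probability tending to one, $A$ has mass at most $e^{-\delta^2T/4}$ under $\operatorname{softmax}(\lambda z)$.

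The min-entropy of $\operatorname{softmax}z$ is $O(T)$. Applying (19) if $\tau>1/2$, and (3) otherwise, yields $\mathbb E\sum_{u\in A}\psi_u(z)\to0$.

**Step 4: exchanging two tokens.** For words $i\ne j$, put $d=\log(\bar\rho_j/\bar\rho_i)$. Exchanging coordinates $u\in i$ and $v\in j$ in the Gaussian density gives
$$\mathbb E\,\psi_v(z)=\mathbb E\big[\psi_u(z)e^{d(z_u-z_v)/T}\big].$$
Summing over $u$ and $v$,
$$\bar q_j=\mathbb E\Big[\Big(\sum_{u\in i}\psi_u(z)e^{dz_u/T}\Big)\Big(\frac1M\sum_{v\in j}e^{-dz_v/T}\Big)\Big].$$
The last factor tends to $1$ in probability. By Step 3, $\bar q_j\ge e^{\lambda d-|d|\delta}\,\bar q_i-o(1)$. Exchange $i$ and $j$, and let $\delta\downarrow0$. Every limit point then satisfies $\bar q_j=(\bar\rho_j/\bar\rho_i)^\lambda\,\bar q_i$, which proves (i).

For (ii), the split source satisfies Assumption 1 with $R$ independent of $M$, and $h=\log M+O(1)$. The values $S_v$ lie in an interval of bounded length, so every fixed $\tau<1$ is $\frac12$-regular for large $M$. Theorem 3(i), Appendix A.2 and part (i) complete the proof. ∎
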